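# Ellipsoid Bounds for Polynomial Systems with Unbounded Parameters via a Fixed Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of squares (SOS) hierarchy of Nie and Demmel encloses the $x$-part of the real solutions $(x,\mu)$ of a polynomial system in an ellipsoid of small trace. Its convergence theorem requires the parameters $\mu$ to be bounded too. We ask what happens when only $x$ is bounded. We show that every solvable system of this kind has one SOS multiplier, fixed in advance, with which the hierarchy converges to the minimum trace, provided products of the inequalities are allowed. The error at degree $N$ is $O((\log N/N)^2)$, and the degree in $\mu$ can be kept constant. For some systems, no multiplier that is positive on the solutions gives a better rate. Without a multiplier, no algorithm can decide whether the hierarchy converges, even for quadratic equations in one unknown and a fixed number of parameters.

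**Key words:** Ellipsoid, Polynomial system, Positivstellensatz, Projection, Sum of squares (SOS), Undecidability

## 1. Introduction

Consider a real polynomial system

$$
\begin{cases}\phi_i(x;\mu)=0, & i=1,\dots,s,\\ \rho_j(x;\mu)\le 0, & j=1,\dots,t,\end{cases}\tag{1.1}
$$

with unknowns $x\in\mathbb R^n$ and parameters $\mu\in\mathbb R^r$. Let $\mathcal K\subset\mathbb R^{n+r}$ be its set of real solutions, and let

$$\mathcal S=\{x\in\mathbb R^n:(x,\mu)\in\mathcal K\text{ for some }\mu\}.$$

We always assume that $\mathcal S$ is nonempty and bounded. We make no assumption on $\mu$.

Nie and Demmel [10] enclose $\mathcal S$ in ellipsoids by solving a sequence of semidefinite programs (SDPs). They prove that the traces converge to the minimum under a hypothesis which forces $\mathcal K$ to be compact. Thus the method asks for a bound on $x$ alone, while its theory needs a bound on $\mu$. The difference matters when $\mu$ contains Lagrange multipliers, gains, or reciprocals that express strict inequalities. Imposing a bound on such parameters can change $\mathcal S$.

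A small example is

$$1-(1-x^2)\mu^2\le0,\tag{1.2}$$

for which $\mathcal S=(-1,1)$. Here the hierarchy gives no ellipsoid at any degree (Section 7). However, [10, Section 5.1] also allows the ellipsoid inequality to be multiplied by an SOS polynomial $\gamma$. This polynomial has to be fixed beforehand to keep the problem convex, and it was reported to be of little use. In (1.2), the choice $\gamma=\mu^2$ gives the exact answer.

We ask whether one fixed multiplier always suffices, and whether one can recognize the systems that need it. The answers are yes and no.

* Every system has a multiplier $\gamma\ge1$ on $\mathcal K$ that certifies *all* polynomials in $x$ positive on the closure $\overline{\mathcal S}$. The certificates use products of the inequalities and have bounded degree in $\mu$ (Theorem 5.2).
* With this multiplier the trace error is $O((\log N/N)^2)$ (Theorem 5.3). This order is optimal for multipliers positive on $\mathcal K$ (Theorem 5.4).
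* Convergence with $\gamma=1$ is undecidable, even when $\mathcal S=[-1,1]$ and the hierarchy is promised to be either eventually exact or always infeasible (Theorem 6.3).

Later work on SOS bounds for ellipsoids and projections [7,18] also assumes compactness. On noncompact sets, Schweighofer [16] represents a bounded positive polynomial without denominators if it has only finitely many asymptotic values, all positive. Homogenization [5] relies on closedness at infinity. The certificates of [8,12] use a growing power of $1+\|x\|^2+\|\mu\|^2$, and in general perturb the objective by a term unbounded in $\mu$. Our theorem needs no such hypothesis or perturbation.

For Archimedean quadratic modules, Zhao and Gan [21] recently proved the sharp degree bound $\delta^{-1/2}\log^2(2/\delta)$ for a positivity margin $\delta$. They obtain $\delta^{-1/2}\log(2/\delta)$ when there are at most two inequalities. We reach the latter order without compactness and with constant degree in $\mu$. As for decision problems, the Archimedean property is decidable [20], and deciding finite convergence is NP-hard [19]. Theorem 6.3 concerns the limit itself.

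The SDP blocks in our hierarchy have order $O(N^n)$, rather than $O(N^{n+r})$. All constants depend on the system. For rational data the multiplier is computable, but we give no efficient method for finding it.

We write $A\succeq0$ for a positive semidefinite matrix and $T_M$ for the Chebyshev polynomial of degree $M$.

Section 2 sets up the hierarchy, and Section 3 collects the known results that we use. Section 4 treats compact systems. Section 5 constructs the multiplier and determines the rate. Section 6 proves undecidability, and Section 7 gives examples.

## 2. Ellipsoid Bounds with a Multiplier

The ellipsoid with center $z$ and shape matrix $P\succ0$ is the set where

$$q_{P,z}(x)=1-(x-z)^TP^{-1}(x-z)$$

is nonnegative. Let $p^*$ be the infimum of $\operatorname{trace}(P)$ over the ellipsoids containing $\mathcal S$. By a Schur complement,

$$p^*=\min\{\operatorname{trace}(P):(x-z)(x-z)^T\preceq P\text{ for all }x\in\mathcal S\}.\tag{2.1}$$

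The minimum is attained, possibly at a singular $P$, because the sublevel sets are compact.

Let $\mathcal T$ be the set of polynomials

$$\sum_{I\subset\{1,\dots,t\}}\sigma_I\prod_{j\in I}(-\rho_j)+\sum_{i=1}^s\lambda_i\phi_i,\qquad \sigma_I\text{ SOS},\quad\lambda_i\in\mathbb R[x,\mu].\tag{2.2}$$

Let $\mathcal T_{N,d}$ consist of those for which all $\sigma_I$ and $\lambda_i$ can be taken of total degree at most $N$ and of degree at most $d$ in $\mu$. Put $\mathcal T_N=\mathcal T_{N,N}$. These sets are convex cones. The product of elements of $\mathcal T_{N,d}$ and $\mathcal T_{N',d'}$ lies in $\mathcal T_{N+N'+c,\,d+d'+c}$, where $c$ depends only on the system.

For a fixed SOS polynomial $\gamma$, consider

$$E_{N,d}(\gamma):\qquad p_{N,d}(\gamma)=\inf\{\operatorname{trace}(P):P\succ0,\ z\in\mathbb R^n,\ \gamma\,q_{P,z}\in\mathcal T_{N,d}\}.$$

The value is $+\infty$ if the problem is infeasible. We omit $d$ when $d=N$. Up to a constant shift of $N$, the problem $E_N(\gamma)$ is the alternative formulation of [10], where it is written as an SDP. For $t\le1$, the problem $E_N(1)$ is also the main formulation of [10].

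If $\gamma>0$ on $\mathcal K$, every feasible ellipsoid contains $\mathcal S$. Hence

$$p^*\le p_N(\gamma)\le p_{N,d}(\gamma).$$

## 3. Some Facts from Real Algebraic Geometry

The first three statements hold for any system of the form (1.1), bounded or not.

**THEOREM 3.1** (Positivstellensatz, [2, Section 4.4]).

(a) *If no point of $\mathcal K$ satisfies $h_1>0,\dots,h_l>0$, then for some $k\ge1$ and $u_J\in\mathcal T$,*

$$(h_1\cdots h_l)^{2k}+\sum_{J\subset\{1,\dots,l\}}u_J\prod_{j\in J}h_j=0.$$

(b) *If $h>0$ on $\mathcal K$, then $uh=1+v$ for some $u,v\in\mathcal T$.*

**THEOREM 3.2** (Schmüdgen [14]). *If $\mathcal K$ is compact, every polynomial positive on $\mathcal K$ belongs to $\mathcal T$.*

**THEOREM 3.3** (Finiteness theorem, [2, Section 2.7]). *An open semialgebraic set is a finite union of sets $\{h_1>0,\dots,h_l>0\}$. A closed one is a finite union of sets $\{h_1\ge0,\dots,h_l\ge0\}$.*

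We also use two classical univariate facts. By the Markov–Lukács theorem, a polynomial of degree at most $2M$ that is nonnegative on $[-\kappa,\kappa]$ equals $\sigma_0(\zeta)+(\kappa^2-\zeta^2)\sigma_1(\zeta)$, with $\sigma_0,\sigma_1$ SOS of degree at most $2M$. By Chebyshev's inequality, a polynomial of degree at most $M$ bounded by $1$ in absolute value on $[-1,1]$ is bounded by $T_M(|\zeta|)$ outside that interval. Moreover,

$$\tfrac12(1+\sqrt{2\epsilon})^M\le T_M(1+\epsilon)\le e^{M\sqrt{2\epsilon}}\qquad(\epsilon\ge0).\tag{3.1}$$

## 4. Certificates of Bounded Degree in the Parameters

Let $\mathcal F$ be the set of $f\in\mathbb R[x]$ of degree at most two that are nonnegative on $\mathcal S$ and have coefficients in $[-1,1]$. It is a compact semialgebraic set.

The next proof converts a Positivstellensatz identity into a certificate by means of a Chebyshev polynomial. This idea is not new; see Stengle [17] and Zhao and Gan [21]. What we need from it is that the high degree falls on $x$ alone, uniformly in $f$.

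**LEMMA 4.1.** *Suppose $\mathcal K$ is compact. There are constants $d$ and $C$ such that, for all $f\in\mathcal F$ and $0<\delta\le1$,*

$$f+\delta\in\mathcal T_{N,d}\quad\text{whenever}\quad N\ge C\delta^{-1/2}\log(2/\delta).$$

*Proof.* By Theorem 3.3, $\mathcal F$ is a finite union of sets $\mathcal F_l$ defined by weak polynomial inequalities in the coefficients of $f$. Treat these coefficients as additional variables. The polynomial $f(x)$ is nonnegative on $\mathcal F_l\times\mathcal K$, so Theorem 3.1(a) applies there with $h_1=-f$. Specializing the coefficients gives, for each $f\in\mathcal F$,

$$uf=f^{2k}+v,\qquad u,v\in\mathcal T_{N_0}.\tag{4.1}$$

We multiply by even powers of $f$ to make $k$ the same for all $l$. Then $k$ and $N_0$ do not depend on $f$. The coefficients of $u$ are uniformly bounded, since they are polynomial functions of $f$ on each compact set $\mathcal F_l$.

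For every monomial $w$, Theorem 3.2 gives a constant $C_w$ with $C_w\pm w\in\mathcal T$. Only finitely many monomials occur in the polynomials $u$ and $f^2$. Hence there are $\kappa\ge1$ and $N_1$, independent of $f$, with

$$\kappa-u\in\mathcal T_{N_1},\qquad\kappa^2-f^2\in\mathcal T_{N_1}.$$

Put $\Lambda(\zeta)=\delta\kappa^{-2}\,T_M(1-2\zeta/\kappa)^2$. By (4.1),

$$f+2\delta=\big[f+\delta+\Lambda(f)f^{2k}\big]+\Big[\frac\delta\kappa-f\Lambda(f)\Big]u+\Lambda(f)v+\frac\delta\kappa(\kappa-u).\tag{4.2}$$

Regard the two brackets as polynomials in $\zeta=f$. The second is nonnegative on $[-\kappa,\kappa]$, because $\Lambda\ge0$ everywhere and $\Lambda\le\delta\kappa^{-2}$ on $[0,\kappa]$. The first is nonnegative for $\zeta\ge-\delta$. For $-\kappa\le\zeta\le-\delta$, (3.1) gives

$$\Lambda(\zeta)\zeta^{2k}\ge\frac{\delta^{2k+1}}{4\kappa^2}\Big(1+2\sqrt{\delta/\kappa}\Big)^{2M}.$$

This is at least $\kappa$ for some $M=O(\delta^{-1/2}\log(2/\delta))$. With this $M$, both brackets are nonnegative on $[-\kappa,\kappa]$.

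Apply the Markov–Lukács theorem to the brackets. Each term of (4.2) becomes an SOS polynomial in $x$ alone, of degree $O(M)$, times an element of $\mathcal T$ with a certificate of fixed degree. Replacing $\delta$ by $\delta/2$ completes the proof. □

## 5. Finding the Multiplier

We now drop compactness. The plan is to replace $\mu$ by bounded rational functions of $(x,\mu)$, apply Lemma 4.1, and clear denominators. Because the degree in the new parameters stays bounded, one denominator is enough.

Choose $R$ so that $b=R^2-\|x\|^2$ is positive on $\overline{\mathcal S}$. Theorem 3.1(b) gives $ub=1+v$ with $u,v\in\mathcal T$. Then $\gamma_0=1+v$ satisfies $\gamma_0b=ub^2\in\mathcal T$.

By Theorem 3.3, write $\mathbb R^n\setminus\overline{\mathcal S}=U_1\cup\dots\cup U_m$, where each $U_i$ is defined by finitely many strict polynomial inequalities. No solution of (1.1) has $x\in U_i$. So Theorem 3.1(a) gives polynomial identities

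$$\sum_{j\ge0}c_{ij}(x)\,u_{ij}(x,\mu)=0\qquad(i=1,\dots,m),\tag{5.1}$$

with finitely many terms, where $c_{ij}>0$ on $U_i$, $u_{ij}\in\mathcal T$ and $u_{i0}=1$. Put

$$\gamma_i=\sum_ju_{ij},\qquad\Gamma=\gamma_0\gamma_1\cdots\gamma_m\in1+\mathcal T.$$

Consider the following system in $x$ and new parameters $\nu_{ij}$:

$$b(x)\ge0,\qquad\nu_{ij}\ge0,\qquad\sum_j\nu_{ij}=1,\qquad\sum_jc_{ij}(x)\nu_{ij}=0\qquad(i=1,\dots,m).\tag{5.2}$$

**LEMMA 5.1.** *The solution set of (5.2) is compact, and its projection to $x$ is $\overline{\mathcal S}$. For each $d'$ there are a square $\gamma\ge1$ on $\mathcal K$ and constants $c,d$ with the following property. If $f\in\mathbb R[x]$ has a certificate of the form (2.2) for (5.2), whose SOS multipliers have degree at most $N$ and degree at most $d'$ in $\nu$, then $\gamma f\in\mathcal T_{N+c,d}$.*

*Proof.* Compactness is clear. If $x\in U_i$, the last equation of (5.2) is incompatible with the other conditions on $\nu_{ij}$. So the projection lies in $\overline{\mathcal S}$. It is closed, and it contains $\mathcal S$, since $\nu_{ij}=u_{ij}/\gamma_i$ solves (5.2) at every point of $\mathcal K$.

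Substitute the rational functions $\nu_{ij}=u_{ij}/\gamma_i$ in the certificate of $f$. By (5.1), all equations of (5.2) become identically zero. What remains expresses $f$ as a sum of terms $h(x,\nu)^2\pi$. Here $h$ has degree at most $N/2$ and degree at most $d'$ in $\nu$, and $\pi$ is a product of distinct factors among $b$ and the $\nu_{ij}$.

Let $e$ be the number of inequalities in (5.2), and put $\gamma=\Gamma^{2d'+2e}$. Then

$$\gamma h^2\pi=(\Gamma^{d'}h)^2\cdot\Gamma^{2e}\pi.$$

The functions $\Gamma$, $\Gamma b$ and $\Gamma\nu_{ij}$ are polynomials belonging to $\mathcal T$. Hence $\Gamma^{2e}\pi$ is one of finitely many elements of $\mathcal T$. Also, $\Gamma^{d'}h$ is a polynomial of degree at most $N/2+O(1)$ whose degree in $\mu$ is bounded independently of $N$. The claim follows. □

**THEOREM 5.2.** *Suppose $\mathcal S$ is nonempty and bounded. There are a square $\gamma\in\mathbb R[x,\mu]$ with $\gamma\ge1$ on $\mathcal K$, and constants $d,C$, such that the following hold.*

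(a) *If $f\in\mathbb R[x]$, of any degree, is positive on $\overline{\mathcal S}$, then $\gamma f\in\mathcal T_{N,d}$ for some $N$.*

(b) *If $f\in\mathcal F$ and $0<\delta\le1$, then $\gamma(f+\delta)\in\mathcal T_{N,d}$ whenever $N\ge C\delta^{-1/2}\log(2/\delta)$.*

*Proof.* Systems (1.1) and (5.2) have the same set $\mathcal F$. Let $d'$ be the parameter degree that Lemma 4.1 gives for (5.2), and take $\gamma$ from Lemma 5.1. This proves (b).

For (a), let $\mathbb B=\{b\ge0\}$. The compact set $Z=\{x\in\mathbb B:f(x)\le0\}$ is covered by the $U_i$. Choose continuous functions $\chi_i\ge0$, with compact support in $U_i$, whose sum is positive on $Z$.

For every choice $\mathbf j=(j_1,\dots,j_m)$ of one index in each identity (5.1), the function $\sum_i\chi_ic_{ij_i}$ is nonnegative everywhere and positive on $Z$. Adding a large multiple of it to $f$ therefore gives a function positive on $\mathbb B$. There are finitely many $\mathbf j$. By the Weierstrass theorem, there are $\ell_i\in\mathbb R[x]$ such that

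$$f_{\mathbf j}=f+\sum_{i=1}^m\ell_i\,c_{ij_i}>0\quad\text{on }\mathbb B\text{ for every }\mathbf j.$$

By Theorem 3.2, each $f_{\mathbf j}$ equals $\sigma+\sigma'b$ with $\sigma,\sigma'$ SOS in $x$. Expanding the products shows that, modulo the equations of (5.2),

$$f\equiv\sum_{\mathbf j}f_{\mathbf j}\,\nu_{1j_1}\cdots\nu_{mj_m}.$$

This is a certificate for (5.2) whose SOS multipliers do not involve $\nu$. Lemma 5.1 now gives (a). □

REMARK.

(i) For rational data, $\gamma$ can be computed, with real algebraic coefficients. Once the number and degrees of the polynomials are fixed, the existence of each decomposition and identity used to define $\gamma$ is a first-order statement about the reals. A search over increasing sizes therefore terminates.

(ii) Reznick [13] showed that, outside Hilbert's cases, no finite set of denominators serves for all nonnegative forms of a given degree. Part (a) obtains a single denominator because $f$ is strictly positive and involves only the bounded variables.

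(iii) Working locally in the bounded variables is in the spirit of Schmüdgen's fibre theorem [15]. That theorem concerns moment functionals and, by itself, does not give exact certificates.

**THEOREM 5.3.** *Suppose $\mathcal S$ is nonempty and bounded, and let $\gamma$ be as in Theorem 5.2. There are constants $d$ and $C$ such that, for all large $N$,*

$$0\le p_{N,d}(\gamma)-p^*\le C\Big(\frac{\log N}N\Big)^2.$$

*If $\mathcal K$ is compact, the same holds with $\gamma=1$.*

*Proof.* Let $(P^*,z)$ attain (2.1). Let $P^+$ be the pseudoinverse of $P^*$, and let $\Pi$ be the orthogonal projector onto its kernel. On $\mathcal S$ we have

$$f:=1-(x-z)^TP^+(x-z)\ge0,\qquad w:=\|\Pi(x-z)\|^2=0.$$

Since $w$ is SOS, Theorem 3.1(a) with $h_1=w$ gives $-w^{2k}\in\mathcal T$. For any $\epsilon>0$ and large $L$, the univariate polynomial $\epsilon-\zeta+L\zeta^{2k}$ is nonnegative, hence SOS. Putting $\zeta=w$ shows that $\epsilon-w\in\mathcal T_{N_2}$, with $N_2$ independent of $\epsilon$.

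Take $P=(1+2\delta)P^*+\delta\Pi\succ0$. Its trace is $p^*+O(\delta)$, and

$$q_{P,z}=\frac{f+\delta}{1+2\delta}+\Big(\frac\delta{1+2\delta}-\frac w\delta\Big).$$

The last term lies in $\mathcal T_{N_2}$, and a fixed positive multiple of $f$ lies in $\mathcal F$. After enlarging $d$ once, Theorem 5.2(b) gives $\gamma q_{P,z}\in\mathcal T_{N,d}$ for $N\ge C'\delta^{-1/2}\log(2/\delta)$. Choose $\delta=(3C'\log N/N)^2$.

For compact $\mathcal K$, use Lemma 4.1 in place of Theorem 5.2(b). □

The Gram matrices in $E_{N,d}(\gamma)$ have order at most $\binom{n+N}{n}\binom{r+d}{r}$. For a fixed system, accuracy $\epsilon$ is therefore reached with blocks of order $O\big((\epsilon^{-1/2}\log(1/\epsilon))^n\big)$. The exponent does not depend on the number of parameters.

### 5.1. SHARPNESS OF THE RATE

The following argument uses Chebyshev extrapolation, as do the lower bounds in [17,21].

**THEOREM 5.4.** *Consider the system $x^4-x\mu^2\le0$, $\mu^2-1\le0$, with $n=r=1$. For every SOS polynomial $\gamma$ positive on $\mathcal K$ and all sufficiently large $N$,*

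$$p_N(\gamma)-p^*\ge\frac{(\log N)^2}{128(N+2)^2}.$$

*Proof.* Here $\mathcal S=[0,1]$, $p^*=1/4$ and $(0,0)\in\mathcal K$. Put $\delta=(\log N)^2/(32(N+2)^2)$. Suppose $(P,z)$ is feasible with $P\le1/4+\delta/4$.

The ellipsoid is an interval $[z_-,z_+]\supset[0,1]$ of length at most $1+\delta/2$, and $q=q_{P,z}=(x-z_-)(z_+-x)/P$. Thus, for large $N$,

$$q(-\delta)\le-\delta/2,\qquad 0\le q(x)\le8(x+\delta)\quad(0\le x\le1/2).$$

Restrict the certificate to the line $\mu=x+\delta$. Since $1-\mu^2>0$ there for $-\delta\le x\le1/2$, we obtain

$$\gamma q=s_0+s_1g,\qquad g=x(x+\delta)^2-x^4,$$

where $s_0,s_1\ge0$ on $[-\delta,1/2]$ and $\deg s_1\le N+2$.

Below, $c_1,c_2>0$ depend only on $\gamma$. We have $g(-\delta)=-\delta^4$ and $\gamma(0,0)>0$, so $s_1(-\delta)\ge c_1\delta^{-3}$. On $[\delta,1/2]$ we have $g\ge x(x+\delta)^2/2$, so $0\le s_1\le c_2\delta^{-2}$. Extrapolation from $[\delta,1/2]$ to $-\delta$, together with (3.1), gives

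$$c_1\delta^{-3}\le c_2\delta^{-2}\,T_{N+2}(1+16\delta)\le c_2\delta^{-2}e^{(N+2)\sqrt{32\delta}}=c_2\delta^{-2}N.$$

This is false for large $N$, since $N\delta\to0$. □

## 6. Deciding Whether a Multiplier Is Needed

Every square in a certificate for a bounded polynomial is itself bounded on the solution set; see [11] for the ring of bounded polynomials. We use unbounded parameters to force these squares to satisfy a linear differential equation. The equation has suitable solutions exactly when a Diophantine equation is solvable. Encoding a Diophantine equation in the symbol of a differential operator is a known device [1], and the ring constructed below is a pinching in the sense of [4].

By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is $F\in\mathbb Z[a,\alpha_1,\dots,\alpha_k]$ such that

$$\mathcal H=\{a\in\mathbb N:F(a,\alpha)=0\text{ for some }\alpha\in\mathbb Z^k\}$$

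is not recursive. Put $\ell=2\deg F$, and write $\mathrm i=\sqrt{-1}$. For a given $a$, let

$$G(\zeta)=F(a,\mathrm i\zeta)\,F(a,-\mathrm i\zeta)=\sum_{\beta\in\mathbb N^k,\ |\beta|\le\ell}G_\beta\zeta^\beta.$$

The $G_\beta$ are integers, and $G(\mathrm i\alpha)=F(a,-\alpha)F(a,\alpha)$.

Let $V$ be the product of the sphere $x^2+y_1^2+y_2^2=1$ and a torus with angles $\theta_1,\dots,\theta_k$ and $\xi_\beta$ ($|\beta|\le\ell$). Let $A_0$ be the ring of real functions on $V$ generated by the *coordinates* $x,y_1,y_2$ and the sines and cosines of the angles. The relations among them are generated by the equations of the sphere and the circles.

Let $J$ be the ideal generated by all $\sin\xi_\beta$ and $1-\cos\xi_\beta$. Note that

$$1-\cos\xi_\beta=\tfrac12\big(\sin^2\xi_\beta+(1-\cos\xi_\beta)^2\big)\in J^2.$$

Hence every $H\in A_0$ satisfies

$$H\equiv H_*+\sum_\beta H_\beta\sin\xi_\beta\pmod{J^2},\qquad H_*=H|_{\xi=0},\quad H_\beta=\partial_{\xi_\beta}H|_{\xi=0}.$$

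Put $\Omega=y_1\partial_{y_2}-y_2\partial_{y_1}$. Enumerate the following pairs of a derivation and an ideal of $A_0$ as $(X_j,I_j)$, $j=1,\dots,m$:

$$
\begin{array}{ll}
\partial_{\theta_i}-\sin\xi_\beta\,\partial_{\xi_{\beta+e_i}}, & J^2+(\sin\xi_{\beta'}:\beta'\ne\beta)\qquad(|\beta|<\ell,\ 1\le i\le k);\\[2pt]
\sum_\beta G_\beta\,\partial_{\xi_\beta}, & J;\\[2pt]
\partial_{\xi_0}-\Omega, & J+(\sin\theta_i,\,1-\cos\theta_i:1\le i\le k).
\end{array}
$$

Let $B=\{H\in A_0:X_jH\in I_j\text{ for all }j\}$. Reading off the three rows, $H\in B$ if and only if

$$\partial_{\theta_i}H_*=0\ \ \forall i,\qquad H_\beta=\partial_\theta^\beta H_0\ \ \forall\beta,\qquad G(\partial_\theta)H_0=0,\qquad H_0|_{\theta=0}=\Omega H_*.\tag{6.1}$$

In particular, $J^2\subset B$.

**LEMMA 6.1.** *If $a\notin\mathcal H$, then $H_*$ is a polynomial in $x$ for every $H\in B$. If $a\in\mathcal H$, then $1-x^2$ is a sum of squares of elements of $B$.*

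*Proof.* The operator $G(\partial_\theta)$ multiplies $e^{\mathrm i\alpha\cdot\theta}$ by $G(\mathrm i\alpha)$. If $a\notin\mathcal H$, none of these numbers is zero, so (6.1) forces $H_0=0$. Then $H_*$ is independent of $\theta$ and invariant under rotations of $(y_1,y_2)$. On the sphere, such a polynomial is a polynomial in $x$.

Now suppose $F(a,\alpha)=0$. Put $h=\cos(\alpha\cdot\theta)$ and $\eta=\sum_\beta(\partial_\theta^\beta h)\sin\xi_\beta\in J$. Choose an integer $M$ such that $v=\eta/M$ satisfies $|v|<2$ on $V$. By Theorem 3.2, $4-v^2$ is SOS in $A_0$. The complex function

$$\psi=1-\frac{v^2}2+\mathrm i\Big(v-\frac{v^3}4\Big)\qquad\text{satisfies}\qquad 1-|\psi|^2=\frac{v^4(4-v^2)}{16}.$$

Let $H=(y_1+\mathrm iy_2)\psi^M$. Modulo $J^2$ it equals $(y_1+\mathrm iy_2)(1+\mathrm i\eta)$. Thus

$$H_*=y_1+\mathrm iy_2,\qquad H_\beta=\mathrm i(y_1+\mathrm iy_2)\,\partial_\theta^\beta h.$$

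We have $G(\partial_\theta)h=0$, $h(0)=1$ and $\Omega H_*=\mathrm iH_*$. So the real and imaginary parts of $H$ satisfy (6.1). Finally,

$$1-x^2=|H|^2+\frac{v^4}{16}(4-v^2)(y_1^2+y_2^2)\sum_{j=0}^{M-1}|\psi|^{2j}.$$

The last term is a sum of squares of elements of $v^2A_0\subset J^2\subset B$. □

To turn $B$ into a polynomial system, introduce variables $\tau_1,\dots,\tau_m$ and put

$$A=\{L\in A_0[\tau]:\ \partial_{\tau_j}L|_{\tau=0}-X_j(L|_{\tau=0})\in I_j\text{ for all }j\}.$$

By the Leibniz rule, $A$ is an algebra. It contains $x$, and $A\cap A_0=B$.

**LEMMA 6.2.** *From $a$ one can compute quadratic polynomials $\phi_i\in\mathbb Z[x,\mu_1,\dots,\mu_r]$, with $r$ independent of $a$, such that $\mathbb R[x,\mu]/(\phi_1,\dots,\phi_s)\cong A$ by an isomorphism fixing $x$. The system $\phi_1=\dots=\phi_s=0$ has $\mathcal S=[-1,1]$.*

*Proof.* Let $\mathfrak c=\{L\in A:L|_{\tau=0}=0\}$. It is the ideal of $A_0[\tau]$ generated by all $\tau_i\tau_j$ and $\tau_jI_j$. For each coordinate $w$ of $V$, put

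$$\varepsilon_w=\sum_j\tau_jX_jw,\qquad\hat w=w+\varepsilon_w\in A.$$

In particular, $\hat x=x$. Let $A'\subset A$ be the algebra generated by all $\hat w$, $\varepsilon_w^2$ and $\tau_j^2$.

As an $A'$-module, $A_0[\tau]$ is generated by the products of distinct elements among the $\varepsilon_w$ and $\tau_j$. Multiplying these products by the ideal generators of $\mathfrak c$ gives finitely many generators of $\mathfrak c$ as an $A'$-module. If $L\in A$ and $L|_{\tau=0}=p(w)$, then $L-p(\hat w)\in\mathfrak c$. Hence $A=A'+\mathfrak c$.

We thus have an explicit finite list of algebra generators of $A$, including $x$. They are integer polynomials in the coordinates and $\tau$, and their number and degrees are bounded independently of $a$. Elimination over $\mathbb Q$ computes the ideal of their relations. By the degree bound for Gröbner bases [3], this ideal is generated in degrees at most some $\Delta$ independent of $a$. Introduce a parameter for each monomial of degree at most $\Delta$, with a quadratic equation defining it. This makes all equations quadratic without changing the quotient ring.

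The real solutions are the algebra homomorphisms $\chi:A\to\mathbb R$. Evaluation at points of $V\times\mathbb R^m$ shows that $[-1,1]\subset\mathcal S$. For the converse, first suppose $\chi(\tau_j^2)\ne0$ for some $j$. Then $|\chi(x)|\le1$, because

$$(\tau_j^2)^2(1-x^2)=(\tau_j^2y_1)^2+(\tau_j^2y_2)^2\quad\text{in }A.$$

Otherwise $\chi$ vanishes on $\mathfrak c$, since $L^{m+3}\in\sum_j\tau_j^2A$ for every $L\in\mathfrak c$. As $1-x^2-\hat y_1^2-\hat y_2^2\in\mathfrak c$, we again get $|\chi(x)|\le1$. □

**THEOREM 6.3.** *The systems of Lemma 6.2 consist of quadratic equations in one unknown and a fixed number of parameters, and have $p^*=1$.*

(a) *If $a\in\mathcal H$, then $p_N(1)=1$ for all large $N$.*

(b) *If $a\notin\mathcal H$, then $E_N(1)$ is infeasible for every $N$. If the redundant inequality $x^2\le R^2$ is added, where $R>1$, then $p_N(1)=R^2$ for every $N$.*

*Consequently, no algorithm decides whether $p_N(1)\to p^*$.*

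*Proof.* Part (a) follows from Lemma 6.1, since $B\subset A$.

For (b), a feasible $q=q_{P,z}$ gives an identity

$$q=\sum_lL_l^2+(R^2-x^2)\sum_lL_l'^{\,2},\qquad L_l,L_l'\in A,$$

where the second sum is absent if the inequality has not been added. Since $R^2-x^2>0$ on $V$, the terms of highest degree in $\tau$ cannot cancel. The left side does not involve $\tau$, so all $L_l$ and $L_l'$ lie in $A\cap A_0=B$.

Set $\xi=0$ and apply Lemma 6.1. We obtain $q=\sigma_0(x)+(R^2-x^2)\sigma_1(x)$ with $\sigma_0,\sigma_1$ SOS. This holds on $[-1,1]$, and hence identically.

Without the inequality, $\sigma_1=0$, which is impossible because $q$ is negative for large $x$. With the inequality, $q\ge0$ on $[-R,R]$, so $P\ge R^2$. The value $R^2$ is attained at $z=0$. The last assertion follows because $\mathcal H$ is not recursive. □

REMARK.

(i) Since $R$ is arbitrary, no algorithm approximates $\lim_Np_N(1)$ within a fixed factor, even when a bound on $x$ is among the constraints.

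(ii) In case (a), the first feasible degree is not bounded by any computable function of $a$. Otherwise Tarski's procedure, applied at that degree, would decide $\mathcal H$.

(iii) For all these systems, Theorem 5.3 gives a convergent hierarchy with a computable multiplier.

## 7. Examples

The two examples show that, in Theorem 5.2, the multiplier must depend on the system and the products of inequalities cannot be omitted.

EXAMPLE 1. Let $g=(1-x^2)\mu_1^2-1$, and consider the system $g\ge0$ with parameters $\mu_1,\mu_2$. This is (1.2) with an additional free parameter. The multiplier $\gamma=\mu_1^2$ is exact, because $\mu_1^2(1-x^2)=1+g$.

Now let $\gamma$ be a nonzero SOS polynomial whose leading coefficient in $\mu_2$ is a polynomial $\gamma'(x)$. This includes $\gamma=1$ and every power of $1+x^2+\|\mu\|^2$. Suppose $\gamma q_{P,z}=\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1$ SOS.

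The leading coefficients in $\mu_2$ cannot cancel, since $g>0$ on a nonempty open set. Hence $\gamma'q_{P,z}=\sigma_0'+\sigma_1'g$ with $\sigma_0',\sigma_1'$ SOS in $(x,\mu_1)$. The leading coefficients in $\mu_1$ cannot cancel either, since $1-x^2>0$ on $(-1,1)$. The left side does not involve $\mu_1$, so $\sigma_1'=0$. Then $\gamma'q_{P,z}\ge0$ on $\mathbb R$, which is false. Thus $E_N(\gamma)$ is infeasible for every $N$.

Every nonzero SOS polynomial in $(x,\mu_1,\mu_2)$ has such a leading coefficient after a linear change of the parameters. So no single multiplier serves all systems with $n=1$ and $r=2$.

EXAMPLE 2. This is a rescaled example of Jacobi and Prestel [6]. Consider

$$x\ge1,\qquad\mu\ge1,\qquad x\mu\le2,$$

for which $\mathcal S=[1,2]$. Suppose that, for some nonzero SOS polynomial $\gamma$,

$$\gamma q_{P,z}=\sigma_0+\sigma_1(x-1)+\sigma_2(\mu-1)+\sigma_3(2-x\mu)$$

with all $\sigma_i$ SOS. Fix a monomial order. The leading exponents of the nonzero terms on the right lie in different classes modulo $2$, so they cannot cancel. The leading term on the left has even exponents and a negative coefficient. It would have to be the leading term of $\sigma_0$, which is impossible. Without products of the inequalities, no multiplier gives an ellipsoid for this system.
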